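# On the Size of Convex Hull Formulations for the Consistent Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The consistent path problem (CPP) optimizes over the common solutions of several binary decision diagrams (BDDs). When the BDDs share a variable order, their intersection BDD yields a convex hull formulation. This paper asks how the size of the smallest linear formulation depends on the orders. We describe the orders by a *pattern*, which divides the variables into blocks and prescribes the sequence and direction in which each BDD reads its blocks. For every fixed pattern we define a graph parameter $\tau$ and prove that the worst-case extension complexity of collections with $s$ nodes is $s^{\tau+o(1)}$. The upper bound gives a cut-generation procedure that requires no reordering. The lower bound is unconditional, holds in the space of the original variables, and extends to relaxations that approximate all 0/1 minimization objectives within a constant factor. For patterns in which $K$ BDDs each read every variable, the exponent is $K$ if the orders agree up to reversal, and is larger otherwise. For two BDDs, a cyclic shift gives exponent 3, one interior reversal gives 4, and nested reversals give at most 6, which is attained.

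**Keywords.** Networks/graphs: Decision diagrams; Programming: Integer: Extended formulations, Cutting planes

## 1 Introduction

This paper concerns linear formulations of the *consistent path problem* (CPP). An instance consists of several *binary decision diagrams* (BDDs). The task is to select one path in each, so that the paths agree on all shared variables and their total weight is maximized.

Bergman and Ciré (2016) modeled this problem by linking one network flow per BDD. Lozano et al. (2020) showed that the variable orders govern its difficulty. The CPP is NP-hard for two BDDs with unrestricted orders. If the BDDs are *order associated* (OA), meaning that they respect one common order, then the intersection BDD solves the problem and describes the convex hull of the flow model. For $K$ BDDs of width $W$ on $n$ variables, this description has size $O(nW^K)$. Lozano et al. leave cutting planes for other collections as future work. Bochkarev and Smith (2023) approach such collections by reordering them into OA ones, which can enlarge the BDDs.

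These results treat the OA property as either present or absent. We ask instead what a given disagreement between the orders costs. For instance, how large must a convex hull formulation be if one BDD reads the two halves of the variables in the opposite sequence to the other? The question arises even under the OA property, because a formulation need not be built from the intersection BDD.

We answer it for every fixed arrangement of blocks of variables. Each BDD traces a path through the ends of the blocks it reads, and the union of these paths is a graph. The exponent of the best worst-case formulation equals a width parameter $\tau$ of this graph.

Our upper bound uses the standard conversion of dynamic programs and tree decompositions into linear programs (Martin et al. 1990, Wainwright and Jordan 2004, Kolman and Koutecký 2015). Similar dynamic programs over two orders occur in synchronous parsing (Wu 1997, Gildea and Štefankovič 2007), and Tiwary (2016) studies formulations for languages accepted by automata. The treewidth lower bounds of Aboulker et al. (2019) and Faenza et al. (2022) determine exponents only up to constant factors. Moreover, treating each block as one constraint and computing a treewidth gives the wrong answer here. In the example of the two halves, the blocks interact through only $W^2$ pairs of nodes, yet the exponent is 3.

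The work closest to our lower bound is that of Chan et al. (2016) and Lee et al. (2015), who turn locally consistent distributions into lower bounds for all linear formulations. Lemma 4 is a version of their argument. We apply it to parity constraints on a graph, following Göös et al. (2018), and use the connection between such constraints and pursuit games (Seymour and Thomas 1993, Galesi et al. 2020). Lemma 1 uses the uncrossing method of Robertson and Seymour (1991) and Diestel and Oum (2021). What we add is the parameter $\tau$ and an encoding into short BDDs that loses nothing in the exponent.

Our contributions are the following:

1. A convex hull formulation of size at most $4n(4W)^\tau$, with a cut-generation procedure, for arbitrary variable orders;
2. For every fixed pattern and $\varepsilon>0$, a lower bound of $\Omega(W^\tau)$ on instances with at most $W^\varepsilon$ variables; and
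3. The near-optimality of the intersection BDD, and exact exponents for several families of patterns.

Section 2 introduces patterns and $\tau$. Sections 3 and 4 prove the upper and lower bounds, respectively. Section 5 evaluates them on specific patterns, and Section 6 lists open questions.

## 2 Preliminaries and Definitions

Table 1 collects the main symbols.

*Table 1: Principal notation*

| Symbol | Explanation |
|---|---|
| $\mathcal B$ | Collection of BDDs $B_1,\dots,B_K$ |
| $n,\ W,\ s$ | Number of variables, width, and total number of nodes of $\mathcal B$ |
| $P(\mathcal B),\ P_x(\mathcal B)$ | Convex hull of the flow model, and its projection onto $x$ |
| $\Pi$ | Pattern with $b$ blocks and sequences $\pi_1,\dots,\pi_K$ |
| $G,\ V$ | Order graph of $\Pi$, and its vertex set |
| $\delta(S),\ d(S)$ | Edges with exactly one end in $S$, and their number |
| $\tau$ | Order width of $\Pi$ |

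### 2.1 The Consistent Path Problem

A BDD *reads* a list of distinct binary variables. Its nodes are arranged in layers, with one variable read between each two consecutive layers. The first layer contains only the root, and the last only the terminal. Each arc joins consecutive layers and carries a weight and a value in $\{0,1\}$ for the corresponding variable. At most one arc of each value leaves any node. We omit the false terminal. The *width* of a collection is the size of its largest layer.

A *consistent path collection* (CPC) consists of one root–terminal path per BDD, such that the paths give equal values to shared variables. The network-flow reformulation, denoted NFR, sends a unit flow $y$ through each BDD. In every BDD that reads $x_i$, it equates $x_i$ to the total flow on the arcs giving $x_i$ the value 1. Its binary solutions $(x,y)$ are the CPCs. We write $P(\mathcal B)$ for their convex hull and $P_x(\mathcal B)$ for its projection onto $x$.

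### 2.2 Formulations

A *formulation of size $r$* for a polyhedron $Q$ is a system of $r$ linear inequalities and any number of equations whose solution set maps affinely onto $Q$. The least such $r$ is the *extension complexity* $\operatorname{xc}(Q)$. Clearly $\operatorname{xc}(P_x(\mathcal B))\le\operatorname{xc}(P(\mathcal B))$.

### 2.3 Order Patterns

A *pattern* $\Pi$ consists of blocks $1,\dots,b$ and nonempty sequences $\pi_1,\dots,\pi_K$ of distinct blocks. Every block occurs in some sequence. Each occurrence is either forward, written $j$, or backward, written $\bar j$.

A collection *follows* $\Pi$ if its variables can be partitioned into nonempty lists $X_1,\dots,X_b$ so that $B_k$ reads the lists named by $\pi_k$, in the stated sequence and directions. The lengths of the lists are unrestricted. Every collection follows some pattern, since blocks may be single variables.

Give block $j$ two *ends*, $j^-$ and $j^+$, and let $V$ be the set of all ends. Sequence $\pi_k$ defines a path $\mathcal P_k$, obtained by replacing $j$ with $j^-,j^+$ and $\bar j$ with $j^+,j^-$. The *order graph* $G$ is the union of these $K$ paths, with parallel edges retained. Edges of the form $j^-j^+$ are *block edges*, and all others are *links*. The cut function $d$ of $G$ is symmetric and submodular.

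A *construction* builds a subset of $V$ from copies of $\emptyset$ through a rooted tree of steps of two kinds:

- An *addition* passes from $S$ to $S\cup\{v\}$, where $v\notin S$, at cost $d(S\cup\{v\})$.
- A *merge* passes from disjoint sets $S$ and $T$ to $S\cup T$, at cost

$$|\delta(S)\cup\delta(T)|=\tfrac12\big(d(S)+d(T)+d(S\cup T)\big). \tag{1}$$

The *order width* $\tau=\tau(\Pi)$ is the least $q$ such that $V$ has a construction in which every step costs at most $q$. Every set $S$ in such a construction satisfies $d(S)\le q$. Additions alone would define the cutwidth of $G$, while merges are charged as in tensor network contraction (Markov and Shi 2008).

A construction of $V$ adds each vertex exactly once. It therefore has the following property:

$$\text{for each block, some step adds one of its ends to a set that lacks the other end.} \tag{2}$$

In particular, $\tau$ is at least the maximum number of edge-disjoint paths between $j^-$ and $j^+$, and so $\tau\ge1$.

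As an example, take $\pi_1=(1,2)$ and $\pi_2=(2,1)$. Then $G$ is the cycle $1^-,1^+,2^-,2^+$ with both block edges doubled. Adding the vertices in this sequence costs $3,2,3,0$. Three edge-disjoint paths join $1^-$ to $1^+$, so $\tau=3$.

## 3 A Convex Hull Formulation

We begin by converting a construction into a formulation.

**Theorem 1.** *If $\mathcal B$ follows $\Pi$, then $\operatorname{xc}(P(\mathcal B))\le\min\{4n(4W)^\tau,\ 5b(4s)^\tau\}$.*

*Proof.* The block edges of block $j$ form a *bundle* of parallel edges, one per BDD that reads $j$. Replace this bundle with a chain of $|X_j|$ bundles, one per variable, by inserting $|X_j|-1$ *interior* vertices. Call the resulting graph $\hat G$. Each vertex of $\mathcal P_k$ now names a layer of $B_k$, and the two ends of a link name the same layer.

A *labeling* assigns to each bundle edge of $\mathcal P_k$ an arc of $B_k$ for the corresponding variable, and to each link a node in the corresponding layer. It is *valid at $v$* if two conditions hold:

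- For each path through $v$, the labels of its edges at $v$ use the same node of the layer named by $v$.
- For each bundle at $v$, the arcs labeling that bundle have the same value.

The labelings that are valid at every vertex correspond bijectively to the CPCs.

Take a construction of $V$ of cost $\tau$, and discard merges with an empty operand. It has $2b$ additions and fewer than $2b$ merges. For each block, choose a step as in (2), and immediately after it add the interior vertices of that block, one at a time along the chain. Each inserted step exchanges one bundle of the cut for the next, and the costs of the original steps are unchanged. We obtain a construction in $\hat G$ of cost $\tau$ with at most $n+3b\le4n$ steps.

Define the *bag* of a step as the union of the cuts of its operands and its result. The bag of the step adding $v$ contains every edge at $v$. An edge $vv'$ lies in precisely the bags on the tree path between the steps adding $v$ and $v'$. For a step $\sigma$, let $\Xi_\sigma$ be the set of labelings of its bag, required to be valid at $v$ if $\sigma$ adds $v$.

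Introduce a variable $\rho_{\sigma,\xi}\ge0$ for each $\xi\in\Xi_\sigma$, and require the variables of the root step to sum to 1. Whenever $\sigma$ produces an operand $S$ of $\sigma'$, require

$$\sum_{\xi\in\Xi_\sigma:\ \xi\text{ extends }\zeta}\rho_{\sigma,\xi}=\sum_{\xi\in\Xi_{\sigma'}:\ \xi\text{ extends }\zeta}\rho_{\sigma',\xi}\qquad\text{for all labelings }\zeta\text{ of }\delta(S). \tag{3}$$

For each BDD arc $a$, choose a step $\sigma(a)$ whose bag contains the edge that $a$ can label, and set

$$y_a=\sum_{\xi\in\Xi_{\sigma(a)}:\ \xi\text{ uses }a}\rho_{\sigma(a),\xi}. \tag{4}$$

Define $x$ from $y$ as in NFR.

Every CPC gives a solution of this system. Conversely, given a solution, draw a labeling for the root step according to $\rho$. Then draw one for each child step according to $\rho$, conditioned on agreeing with its parent on their common cut. By (3), step $\sigma$ receives $\xi$ with probability $\rho_{\sigma,\xi}$. The draws agree on every edge and are valid at every vertex, so they define a random CPC with mean $(x,y)$. The system is thus a formulation for $P(\mathcal B)$ of size $\sum_\sigma|\Xi_\sigma|$.

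It remains to count. Each edge has at most $2W$ labels, so a merge has at most $(2W)^\tau$ labelings.

Consider the addition of an end $v$ to $S$. The single bundle at $v$ lies entirely in $\delta(S)$ or entirely in $\delta(S\cup\{v\})$. By validity, its labels determine those of all links at $v$. A labeling of the bag is therefore determined by its restriction to one of these two cuts, and again there are at most $(2W)^\tau$.

Finally, consider the addition of an interior vertex $v$ of a block read by $\ell$ BDDs. In each of these BDDs, the two arcs at $v$ are determined by two values and a node of the layer preceding the one named by $v$. At most $\tau-\ell$ other edges are in the bag. Hence $|\Xi_\sigma|\le(4W)^\tau$, which proves the first bound.

For the second bound, note that these preceding layers are distinct for distinct $v$. All interior steps of one block therefore contribute at most $(4s)^\ell(2s)^{\tau-\ell}$ in total. Each of the fewer than $4b$ other steps contributes at most $(2s)^\tau$. □

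The formulation yields cuts of the same form as those of Lozano et al. (2020), without the OA property. Let $(x',y')$ satisfy the linear programming relaxation of NFR. Maximize the sum of the root variables subject to $\rho\ge0$, (3), and the requirement that the right side of (4) be at most $y'_a$.

The flow $y'$ between any two consecutive layers totals 1, so the optimum is at most 1. If it equals 1, all capacities are tight and $(x',y')\in P(\mathcal B)$. Otherwise, let $\lambda\ge0$ be optimal dual multipliers for the capacities. By duality,

$$\sum_a\lambda_ay_a\ge1$$

holds for every CPC and is violated by $y'$.

The same tables solve the CPP by dynamic programming. When $\tau$ is bounded, an optimal construction can also be found from $\Pi$ in polynomial time. Indeed, components of $G$ can be handled separately, and each has only polynomially many vertex sets with $d(S)\le\tau$.

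## 4 Lower Bounds

We now show that no linear formulation has a smaller exponent, even if it is only approximate.

**Theorem 2.** *Fix a pattern $\Pi$ and numbers $\varepsilon,\eta\in(0,1]$. There is a constant $c>0$ such that, for all sufficiently large $W$, some collection $\mathcal B$ following $\Pi$ has width at most $W$, has $n\le W^\varepsilon$ variables, and satisfies the following. If a polyhedron $Q\supseteq P_x(\mathcal B)$ has a formulation of size less than $cW^\tau$, then some $w\in\{0,1\}^n$ has*

$$\min_{x\in P_x(\mathcal B)}w^\top x\ge1\qquad\text{and}\qquad\inf_{x\in Q}w^\top x<\eta.$$

*In particular, $\operatorname{xc}(P_x(\mathcal B))\ge cW^\tau$.*

A block in such a collection has only $O(W^{1+\varepsilon})$ arcs, so it cannot impose an arbitrary relation on the nodes at its ends. We instead divide the state of each BDD into many small registers and let two registers interact at a time. The proof follows four lemmas. The first describes the obstruction to a construction of cost $q=\tau-1$.

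**Lemma 1.** *Let $q=\tau-1$. Some of the sets $S\subseteq V$ with $d(S)\le q$ can be declared* small *so that:*

*(a) $\emptyset$ is small, and if $d(S)\le q$, then exactly one of $S$ and $V\setminus S$ is small;*

*(b) if $S$ and $T$ are disjoint and small, and $|\delta(S)\cup\delta(T)|\le q$, then $S\cup T$ is small;*

*(c) if $S$ is small, $d(T)\le q$, and $|T\setminus S|\le1$, then $T$ is small.*

*Proof.* Call a family $\mathcal A$ of sets with $d\le q$ *hereditary* if it contains $\emptyset$ and every subset $T$ of a member with $d(T)\le q$. Say that $\mathcal A$ *builds* a set if that set has a construction of cost at most $q$ in which members of $\mathcal A$ may serve as starting sets. The family $\{\emptyset\}$ does not build $V$. Let $\mathcal A$ be a maximal hereditary family that does not build $V$, and declare its members small.

A set and its complement cannot both be small, since merging them would build $V$. Suppose that $d(S)\le q$ and neither $S$ nor $V\setminus S$ is small. Choose $S_1\subseteq S$ and $S_2\subseteq V\setminus S$ minimal among the sets with $d\le q$ that are not small. Each family $\mathcal A\cup\{S_i\}$ is hereditary, and so builds $V$. Its construction starts from $S_i$ exactly once, because starting sets are disjoint and $S_i\neq\emptyset$.

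Choose $Z$ to minimize $d(Z)$ subject to $S_1\subseteq Z\subseteq V\setminus S_2$. Then $d(Z)\le d(S)\le q$. If $Y\supseteq S_1$, then $d(Y\cap Z)\ge d(Z)$, and submodularity gives $d(Y\cup Z)\le d(Y)$. By complementation, $d(Y\setminus Z)\le d(Y)$ whenever $Y\cap S_1=\emptyset$.

In the construction using $S_1$, replace each set $Y$ on the path from $S_1$ to the root by $Y\cup Z$. Replace every other set $Y$, which is disjoint from $S_1$, by $Y\setminus Z$. Drop the additions of vertices of $Z$. By the preceding inequalities and (1), no cost increases. By heredity, all starting sets other than $Z$ belong to $\mathcal A$.

The path has become a chain $Z=Y_0\subseteq\dots\subseteq Y_l=V$. The set $V\setminus Y_{i-1}$ arises from $V\setminus Y_i$ by adding the same vertex, or merging the same set, that took $Y_{i-1}$ to $Y_i$. By symmetry of $d$ and (1), this costs at most $q$. Hence $\mathcal A$ builds $V\setminus Z$. The same argument with $S_2$ and $V\setminus Z$ shows that $\mathcal A$ builds $Z$. One more merge builds $V$, a contradiction. This proves (a).

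Any set that $\mathcal A$ builds is small. Otherwise its complement would be small by (a), and $\mathcal A$ would build $V$. This proves (b).

For (c), heredity leaves only the case $T\setminus S=\{v\}$. Submodularity gives $d(S\cup\{v\})+d(T\setminus\{v\})\le2q$. If the first term is at most $q$, then $S\cup\{v\}$ is small, and so is its subset $T$. Otherwise $T\setminus\{v\}$ is small by heredity, and one addition builds $T$. □

We next define a graph $\Gamma$ that records the interactions between registers. Fix an integer $m\ge5$ and put $\Delta=\tau m$. Give each sequence $\pi_k$ a set of $m$ *strands*. The strands of block $j$ are those of all sequences containing $j$.

A *round* of block $j$ is a list of *gates*, one for each pair of its strands. Block $j$ receives $\Delta+1$ rounds, listed consecutively from $j^-$ to $j^+$. The gates are the vertices of $\Gamma$. A strand of $\pi_k$ visits all gates that involve it, traversing the blocks in the sequence and directions of $\pi_k$. Consecutive visits are joined by an edge.

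Thus the edge set $E$ of $\Gamma$ is partitioned into $Km$ paths, and every gate has degree at most 4. Each round induces a connected subgraph, because its gates on any one strand form a path and any two of its strands meet.

**Lemma 2.** *For each $F\subseteq E$ with $|F|<\Delta$, one can choose a component $C(F)$ of $\Gamma-F$ with more than one vertex, so that $C(F')\subseteq C(F)$ whenever $F\subseteq F'$.*

*Proof.* Call a round *clean* if no edge of $F$ has both ends in it. Every block has at least two clean rounds. Let the *anchor* of $j^-$ be the first clean round of block $j$, and the anchor of $j^+$ the last. Each anchor lies in one component of $\Gamma-F$. For a component $C$, let $V_F(C)$ be the set of ends anchored in $C$. These sets partition $V$, with empty parts allowed.

Suppose an edge $vv'$ of $\mathcal P_k$ joins different parts. Then each of the $m$ strands of $\pi_k$ contains an edge of $F$ between the anchors of $v$ and $v'$. A strand meets the anchors in the order of $\mathcal P_k$, so different edges of $G$ are charged to different edges of $F$. At most $|F|/m<\tau$ edges of $G$ therefore join different parts.

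If all parts were small, repeated use of Lemma 1(b) would make $V$ small, contrary to (a). If one part is not small, then its complement is small, and so are all other parts, by (c). Exactly one part is therefore not small. Let $C(F)$ be its component. This part is nonempty, so $C(F)$ contains a round and has more than one vertex.

For monotonicity, it suffices to consider $F'=F\cup\{e\}$. The edge $e$ spoils at most one round. Distinct ends have distinct anchors, so at most one end changes its anchor. Let $C$ be the component of $\Gamma-F$ containing $C(F')$. Then $V_{F'}(C(F'))$ has at most one element outside $V_F(C)$. By Lemma 1(c), $V_F(C)$ is not small, and hence $C=C(F)$. □

Fix a gate $g_0\in C(\emptyset)$. Say that $z\in\{0,1\}^E$ *satisfies* $g_0$ if its sum over the edges at $g_0$ is odd, and satisfies any other gate if the corresponding sum is even. Let $\nu(z)$ be the number of unsatisfied gates. Every graph has an even number of vertices of odd degree, so $\nu(z)\ge1$ for all $z$. Expectations below are uniform unless stated otherwise.

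**Lemma 3.** *There is a function $D:\{0,1\}^E\to\mathbb R$ with $\mathbb E[D]=1$ and $\mathbb E[D\nu]=0$, such that $\mathbb E[Df]\ge0$ for every $f\ge0$ that depends on fewer than $\Delta$ coordinates.*

*Proof.* For a gate $h\in C(\emptyset)$, let $Z_h$ be the set of vectors whose only unsatisfied gate is $h$. It contains the incidence vector of a path from $g_0$ to $h$, so it is nonempty.

For $|F|<\Delta$, let $\mu_F$ be the marginal on $F$ of the uniform distribution on $Z_h$, where $h\in C(F)$. The choice of $h$ does not matter: adding, modulo 2, an $h$–$h'$ path in $\Gamma-F$ maps $Z_h$ bijectively to $Z_{h'}$ and fixes the coordinates in $F$. By Lemma 2, $\mu_F$ is then a marginal of $\mu_{F'}$ whenever $F\subseteq F'$.

Put $\chi_F(z)=(-1)^{\sum_{e\in F}z_e}$ and

$$D=\sum_{|F|<\Delta}\mathbb E_{\mu_F}[\chi_F]\,\chi_F .$$

If $f$ depends only on a set $F$ with $|F|<\Delta$, expanding $f$ in these characters gives $\mathbb E[Df]=\mathbb E_{\mu_F}[f]$. This proves the first and last claims.

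For the second, let $F$ be the set of edges at a gate $g$, so that $|F|\le4<\Delta$. We may choose $h\in C(F)$ different from $g$. Then $\mu_F$ satisfies $g$ with probability 1. Summing over $g$ gives $\mathbb E[D\nu]=0$. □

For a positive integer $M$, write $[M]=\{1,\dots,M\}$. Given $\alpha\in\{0,1\}^{E\times[M]}$ and $u\in[M]^E$, define $\alpha[u]\in\{0,1\}^E$ by $\alpha[u]_e=\alpha_{e,u_e}$. Lee (2016) states the next bound, for a related matrix, with $M/\log M$ in place of $M$. We give a proof in the form we need.

**Lemma 4.** *For each $\eta\in(0,1]$ there is a constant $c_0>0$, independent of $M$, with the following property. If*

$$\nu(\alpha[u])-\eta=\sum_{i=1}^r f_i(\alpha)\varphi_i(u)\qquad\text{for all }\alpha,u, \tag{5}$$

*where all $f_i$ and $\varphi_i$ are nonnegative, then $r\ge c_0M^\Delta$.*

*Proof.* Let $R$ be the number of gates and let $\|D\|=\max|D|$. Discard terms with $f_i\equiv0$, scale so that $\mathbb E[f_i]=1$, and put $t_i=\ln\max f_i\ge0$. Averaging (5) over $\alpha$, and evaluating it at a maximizer of $f_i$, give respectively

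$$\sum_i\varphi_i(u)\le R\qquad\text{and}\qquad\varphi_i(u)\le Re^{-t_i}. \tag{6}$$

Choose $\theta>0$ with $R\|D\|\sqrt{2\theta}=\eta/2$.

Fix $i$, and draw $\alpha$ with density $f_i$. For $J\subseteq E\times[M]$, let $\Phi(J)$ be the relative entropy of $\alpha_J$ with respect to the uniform distribution. Then $\Phi$ is nondecreasing, $\Phi(\emptyset)=0$, and $\Phi\le t_i$.

Write $U(u)=\{(e,u_e):e\in E\}$. Starting from $J=\emptyset$, replace $J$ by $J\cup U(u)$ as long as some $u$ increases $\Phi$ by more than $\theta$. The process ends with a set $J_i$ of size at most $|E|t_i/\theta$.

For any $u$, the difference $\Phi(J_i\cup U(u))-\Phi(J_i)$ is at most $\theta$. It equals the relative entropy of $\alpha_{J_i\cup U(u)}$ with respect to the distribution obtained by resampling the coordinates outside $J_i$ uniformly. By Pinsker's inequality, the law of $\alpha[u]$ is thus within $\ell_1$-distance $\sqrt{2\theta}$ of a law whose density depends on at most $|U(u)\cap J_i|$ coordinates. Returning to uniform $\alpha$, Lemma 3 gives

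$$\mathbb E_\alpha\big[f_i(\alpha)D(\alpha[u])\big]\ge\begin{cases}-\|D\|\sqrt{2\theta}&\text{if }|U(u)\cap J_i|<\Delta,\\-\|D\|&\text{otherwise.}\end{cases}$$

By a union bound over the $\Delta$-subsets of $J_i$, the second case occurs for at most a fraction $(|J_i|/M)^\Delta$ of all $u$.

Multiply (5) by $D(\alpha[u])$ and average over $\alpha$ and $u$. Since $\alpha[u]$ is uniform, the left side becomes $-\eta$. Using (6), we obtain

$$-\eta\ \ge\ -\frac\eta2-R\|D\|\sum_{i}e^{-t_i}\Big(\frac{|E|t_i}{\theta M}\Big)^{\Delta}.$$

Because $e^{-t}t^\Delta\le\Delta!$ for $t\ge0$, it follows that

$$r\ge\frac{\eta}{2R\|D\|\,\Delta!}\Big(\frac{\theta M}{|E|}\Big)^\Delta .\qquad\square$$

*Proof (of Theorem 2).* Choose $m\ge5$ with $4/m<\varepsilon$, and let $M=\lfloor(W/2)^{1/m}\rfloor$. Create a variable $x_{g,\beta}$ for each gate $g$ and each assignment $\beta$ of numbers in $[M]$ to the edges at $g$. The list $X_j$ contains the variables of the gates of block $j$, gate by gate. There are at most $M^4$ variables per gate and $\Gamma$ does not depend on $W$, so $n\le W^\varepsilon$ for large $W$. For $u\in[M]^E$, let $x(u)_{g,\beta}$ be 1 if $u$ extends $\beta$, and 0 otherwise.

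A node of $B_k$ consists of a flag and $m$ registers with values in $[M]$, one per strand of $\pi_k$. A register holds the number on the current edge of its strand. It holds 1 before the strand's first gate and after its last.

The flag is used to require that exactly one variable of each gate read by $B_k$ equals 1. On reading $x_{g,\beta}=1$, the BDD checks $\beta$ against its registers on the edges by which its own strands enter $g$. It then stores the numbers that $\beta$ gives to the edges by which those strands leave $g$. Arcs that fail a check are omitted.

These BDDs follow $\Pi$ and have width at most $2M^m\le W$. Each edge of $\Gamma$ is checked by the BDD owning its strand, so the common solutions are exactly the vectors $x(u)$.

Given $\alpha$, let $w^\alpha_{g,\beta}$ be 0 if the bits $\alpha_{e,\beta_e}$ on the edges at $g$ satisfy $g$, and 1 otherwise. Then

$$(w^\alpha)^\top x(u)=\nu(\alpha[u])\ge1 .$$

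Suppose that $Q\supseteq P_x(\mathcal B)$ has a formulation of size $r$, and that $(w^\alpha)^\top x\ge\eta$ is valid on $Q$ for every $\alpha$. By Farkas' lemma, $(w^\alpha)^\top x-\eta$ is a nonnegative combination of the $r$ slacks and the constant 1 on the solutions of the formulation. Evaluating at a fixed preimage of each $x(u)$, as in Yannakakis (1991), gives (5) with $r+1$ terms. By Lemma 4, $r+1\ge c_0M^{\tau m}=\Omega(W^\tau)$. □

Together, Theorems 1 and 2 answer the question of Section 1.

**Corollary 1.** *For a fixed pattern $\Pi$, the maximum of $\operatorname{xc}(P(\mathcal B))$ over collections that follow $\Pi$ and have at most $s$ nodes is $s^{\tau(\Pi)+o(1)}$. The same holds for $P_x(\mathcal B)$. The collections following a family of patterns have polynomial-size formulations if and only if $\tau$ is bounded on the family.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 with $W=\lfloor s^{1/(1+2\varepsilon)}\rfloor$. For large $s$ the collection has at most $K(W^\varepsilon+1)W\le s$ nodes, and $\varepsilon$ is arbitrary. The last claim follows because $b\le s$. □

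## 5 Results for Specific Patterns

### 5.1 Results for BDDs on Common Variables

We first show that the OA property, up to reversal, is the only way to attain the least exponent. To *reverse* a sequence of blocks means to reverse both its order and the direction of each block.

**Theorem 3.** *If every $\pi_k$ contains every block, then $\tau\ge K$. Equality holds if and only if every $\pi_k$ equals $\pi_1$ or its reverse.*

*Proof.* Each $\mathcal P_k$ visits all of $V$. Hence every nonempty proper subset $S$ has $d(S)\ge K$, which gives $\tau\ge K$. If the paths coincide up to reversal, adding the vertices along them costs $K$.

Suppose that $\tau=K$. By (2), each block $j$ has its ends separated by a cut of size $K$, which must consist of the block edges of $j$. Deleting the block edge of $j$ therefore splits every $\mathcal P_k$ into the same two vertex sets.

Applied to the first block of $\pi_1$, this shows that the first vertex of $\mathcal P_1$ is an endpoint of every path. Orient all paths from that vertex. The set of vertices preceding the block edge of $j$ is now the same in every path. This set determines both the position and the direction of $j$, so the paths coincide. □

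For OA collections, the bound $O(nW^K)$ given by the intersection BDD is nearly tight in $n$ and $W$ simultaneously.

**Theorem 4.** *Fix $K$ and $\varepsilon\in(0,1]$. For all sufficiently large $W$ and all $n\ge W^\varepsilon$, some OA collection of $K$ BDDs of width at most $W$ on $n$ variables has $\operatorname{xc}(P_x(\mathcal B))=\Omega(nW^{K-\varepsilon})$.*

*Proof.* Take the instance in the proof of Theorem 2 for $\pi_1=\dots=\pi_K=(1)$ and width $W-2$. Here $\tau=K$. Concatenate $T=\lfloor n/W^\varepsilon\rfloor$ copies of its variables, and fix any remaining variables to zero. Let the new $k$th BDD accept when one copy is accepted by $B_k$ and all others are zero. The first 1 identifies the active copy, so two extra nodes per layer suffice, for "not started" and "finished."

Fix a gate $g$. For each copy $t$ and each $\alpha$, the inequality

$$(w^\alpha)^\top x^{(t)}\ge\sum_\beta x^{(t)}_{g,\beta}$$

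is valid. Its slack is $\nu(\alpha[u])-1$ when copy $t$ equals $x(u)$, and zero when another copy is active. These slacks form a block-diagonal matrix with $T$ blocks.

A formulation of size $r$ writes this matrix as a sum of $r+1$ nonnegative matrices of rank at most one. Each is supported in a single block. Lemma 4 with $\eta=1$ gives $r+1\ge T\cdot\Omega(W^K)$. □

Lozano et al. (2020) avoid the full intersection by generating cuts from subcollections. For fixed $K\ge2$, the relaxation containing all cuts from all proper subcollections has a formulation of size $O(nW^{K-1})$. By Theorem 2 with $\varepsilon<1$, its worst-case integrality gap is unbounded. The same is true of every other objective-independent relaxation of that size.

### 5.2 Results for Two BDDs

Table 2 gives the exponent for the simplest rearrangements. In each row, adding vertices along $\mathcal P_1$ attains the stated value. It is matched by the number of edge-disjoint paths between the ends of block 2, or of block 1 in the first row.

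*Table 2: Exponents for two BDDs with $\pi_1=(1,\dots,b)$*

| Rearrangement | $\pi_2$ | $\tau$ |
|---|---|---|
| None, or full reversal | $(1)$ or $(\bar1)$ | 2 |
| Cyclic shift | $(2,1)$ | 3 |
| Reversal of a suffix | $(1,\bar2)$ | 3 |
| Interior reversal | $(1,\bar2,3)$ | 4 |
| Interior exchange | $(1,3,2,4)$ | 4 |

The exponent need not grow with the number of rearrangements. Call a pattern with two sequences *nested* if $\pi_2$ arises from $\pi_1$ by reversing a family of intervals, any two of which are nested or disjoint. The upper bound below is the recursion used by Wu (1997) for inversion transduction grammars.

**Theorem 5.** *Every nested pattern has $\tau\le6$, and some nested pattern has $\tau=6$.*

*Proof.* Extend the reversed intervals to a maximal family of pairwise nested or disjoint intervals. Each member is a single block or the disjoint union of two members, and its vertices form a subpath of both $\mathcal P_1$ and $\mathcal P_2$. Build each block by two additions, at cost at most 4, and then merge according to the family. A merge involves at most three edges of each path. Hence $\tau\le6$.

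For the lower bound, let $\Pi_0$ have one block, read forward by both BDDs. Form $\Pi_{h+1}$ by concatenating three copies of $\Pi_h$, reversing this whole concatenation in the second sequence, and giving both sequences a new first block $p$ and a new last block $p'$, both forward. Each $\Pi_h$ is nested. Let $G_h$ be its order graph.

We claim that $G_h$ has cutwidth at least $h+2$. This holds for $h=0$. Given an ordering of $G_{h+1}$, consider the first and last vertices that belong to the three copies of $G_h$. Some copy contains neither. The other two copies, together with $p^+$, induce a connected subgraph. That subgraph adds an edge to every prefix cut that splits the remaining copy, which proves the claim.

Now suppose that $\Pi_4$ has a construction of cost at most 5. Its two paths have the same endpoints, so all degrees and all cuts are even. Every constructed set therefore has $d\le4$. Let $I$ be the vertex set of the three copies of $G_3$.

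A set $S$ with $d(S)\le2$ contains all of $I$ or none of it. To see this, complement $S$ if necessary so that it contains $p^-$. It is then an initial segment of both paths. If it meets $I$, it meets the first copy, by $\mathcal P_1$. It then contains the other two copies, by $\mathcal P_2$, and hence all of the first, by $\mathcal P_1$.

In any merge, (1) shows that one of $S$, $T$, and $V\setminus(S\cup T)$ has $d\le2$. One of these three disjoint sets therefore misses $I$. Intersect all constructed sets with $I$. Every merge now has an empty operand or produces $I$.

Thus $I$ is built by additions alone, or by merging two sets so built. List the vertices of the first set as they were added, followed by those of the second, if any, in reverse. This ordering of $G_4[I]$ has cutwidth at most 4, although $G_4[I]$ contains $G_3$, whose cutwidth is at least 5. □

## 6 Conclusion and Future Work

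For every fixed pattern of variable orders, the order width is the exact exponent of the smallest worst-case linear formulation of the CPP. Collections of bounded order width admit polynomial-size convex hull formulations and exact cut generation without being aligned. Under the OA property, the intersection BDD is optimal in the worst case up to a factor $O(W^\varepsilon)$.

The lower bounds concern linear formulations chosen before the objective is known, and their constants depend on the pattern. They do not limit algorithms or cuts tailored to one objective. It remains open whether semidefinite formulations have the same exponents. It would also be useful to test computationally whether the cuts of Section 3, applied to subcollections of small order width, are more effective than reordering.
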